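# The Minimax Regret of Contextual Dueling Bandits from Adversarial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference labels can be tampered with. We study linear contextual dueling bandits in which an adversary sees each duel and its outcome and may flip up to $C$ labels. Di, He and Gu (2025) proved the regret bound $\tilde O((d\sqrt T+dC)/\kappa)$, where $d$ is the dimension, $T$ the horizon and $\kappa$ the smallest slope of the link function. For the sigmoid link and parameter radius $B$ we have $1/\kappa\asymp e^{2B}$, and the known upper and lower bounds on the cost of corruption differ by this factor.

We give two one-pass algorithms. The first is never worse than the bound above, up to logarithms, and its corruption term depends on the link at about half of the largest reward gap. The second has no dependence on $\kappa$. We also prove matching lower bounds. For the sigmoid link, $B\ge1$ and $\log^3T\lesssim d\le T^{1/4}$, the minimax regret is
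$$\tilde\Theta\Big(\min\Big\{BT,\ d\sqrt T+BdC+B\min\Big\{\sqrt{\min\{d,B\}(C+1)T},\ \frac{d(C+1)}{\sqrt\kappa}\Big\}\Big\}\Big).$$
Thus the optimal power of $1/\kappa$ in an additive corruption term is $1/2$, and avoiding it costs a term of order $\sqrt{CT}$. The results extend to all log-concave links. For the probit link the optimal power is $1/4$.

## 1 Introduction

Comparisons are often easier to collect than numerical rewards. Dueling bandits (Yue et al., 2012) model an agent that learns from them: it selects two actions and is told which one won. When the labels come from outside annotators, some may be false on purpose, and one wants to know how much each false label can cost.

Di et al. (2025) studied this question for linear rewards and an adversary who sees the selected pair. Their main theorem gives regret $\tilde O((d\sqrt T+dC)/\kappa)$, and they proved a matching lower bound for a piecewise linear link. The common links behave differently: they are steep at zero and almost flat at large gaps. For the sigmoid, Di et al. removed $\kappa$ from the $\sqrt T$ term but kept it in the corruption term. They argued informally that the adversary can attack where the link is flattest. This leaves open whether the factor $1/\kappa$ is needed for the sigmoid, or for any other saturating link.

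We answer this question. Below, $\sigma$ is the link, $q=1-\sigma$ is its tail, and $\kappa_0\ge\kappa$ is a local slope, equal to $\dot\sigma(0)/2$ for log-concave links. Our contributions are as follows.

- We propose Screened Contextual Dueling Bandits (SCDB). For any fixed $\epsilon\in(0,1]$ its regret is $\tilde O\big((d\sqrt T+dC)/\kappa_0+Bd(C+d)/q((1+\epsilon)B)\big)$, although reward gaps can reach $2B$. This implies the bound of Di et al. for every link. It replaces $\kappa^{-1}$ by $\kappa^{-1/2}$ for the sigmoid and by $\kappa^{-1/4}$ for the probit.
- We propose Probing Contextual Dueling Bandits (PCDB), with regret $\tilde O\big(d\sqrt T/\kappa_0+Bd(C+d)+B\sqrt{\min\{d,\kappa_0B\}(C+1)T}\big)$. No term involves $\kappa$.
- We prove lower bounds that hold for each given link. For log-concave links, the better of the two algorithms matches them up to logarithms and a factor $1\pm1/\log T$ in the argument of $q$. For the sigmoid and the probit this determines the minimax regret up to logarithms.

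**Table 1.** Regret for the sigmoid link with $B\ge1$, omitting logarithms. The lower bound holds in the range of Corollary 6.3 and is capped at $BT$.

| Algorithm | Flips | Regret |
|---|---|---|
| SI-CDB (Zhang et al., 2026) | no | $d\sqrt{BT}+d^2B^2/\kappa^2$ |
| GINOP (Ben Yahmed et al., 2026) | no | $d\sqrt T+d^3/\kappa$ |
| RCDB (Di et al., 2025) | yes | $(d\sqrt T+dC)/\kappa$ |
| RCDB-S (Di et al., 2025) | yes | $dB^{1.5}\sqrt T+BdC/\kappa+d^2B^2/\kappa^2$ |
| **SCDB** | yes | $d\sqrt T+B(d+B^3)(C+d)/\sqrt\kappa$ |
| **PCDB** | yes | $d\sqrt T+Bd(C+d)+B\sqrt{\min\{d,B\}(C+1)T}$ |
| **Lower bound** | yes | $d\sqrt T+BdC+B\min\{\sqrt{\min\{d,B\}(C+1)T},\,d(C+1)/\sqrt\kappa\}$ |

**Notation.** We write $\|v\|$ for the Euclidean norm, $\|v\|_A=\sqrt{v^\top Av}$, $[n]=\{1,\dots,n\}$, $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. The symbols $O,\Omega,\lesssim,\asymp$ hide absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of logarithms of $T$, $2+\kappa_0B$ and $1/\delta$. They do not hide powers of $B$.

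## 2 Related Work

**Contextual Bandits with Corruption.** Lykouris et al. (2018) introduced the corruption budget. For linear rewards, Bogunovic et al. (2021) proved an $\Omega(dC)$ lower bound, and He et al. (2022) obtained $\tilde O(d\sqrt T+dC)$ by down-weighting uncertain observations. Kim et al. (2026) combined such weights with a one-pass estimator for generalized linear bandits. Their upper and lower bounds on the corruption term differ by the inverse minimum slope. Our estimator uses the same combination. It is an online Newton step (Hazan et al., 2007; Jun et al., 2017) driven by the residual of a monotone link, as in Kakade et al. (2011).

**Dueling Bandits and Logistic Bandits.** Linear contextual dueling bandits were studied by Saha (2021), Bengs et al. (2022) and Li et al. (2024). Faury et al. (2020) and Abeille et al. (2021) moved $\kappa$ to lower-order terms for logistic bandits. Zhang et al. (2026) and Ben Yahmed et al. (2026) did so for uncorrupted dueling bandits with general reward classes. Nearly orthogonal vectors give hard logistic instances in Dong et al. (2019). The block geometry of our two-action instance follows the eluder dimension lower bound of Bakhtiari et al. (2026).

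**Dueling Bandits with Adversarial Feedback.** Agarwal et al. (2021) and Saha and Gaillard (2022) treat finitely many arms without contexts. The closest work is Di et al. (2025), whose model we use. Oh (2026) added delays and post-serving contexts under a uniform lower bound on the slope.

**Apple Tasting.** Playing the greedy action twice reveals nothing, while checking it is costly. This is the trade-off of apple tasting (Helmbold et al., 2000), where random checks turn a mistake bound $M$ into a bound of order $\sqrt{MT}$. Our $\sqrt{CT}$ terms have the same origin.

## 3 Preliminaries

In round $t\in[T]$ the agent receives a context $x_t$, which may depend on the past. It selects actions $a_t,b_t\in\mathcal A$, possibly equal and possibly at random. A label $l_t\in\{0,1\}$ is drawn with conditional mean
$$\sigma\big(r^*(x_t,a_t)-r^*(x_t,b_t)\big).$$
The link $\sigma:\mathbb R\to[0,1]$ is known, nondecreasing, and satisfies $\sigma(z)+\sigma(-z)=1$. We write $q(z)=1-\sigma(z)$.

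An adversary who knows $r^*$ sees the pair and $l_t$, and then chooses $c_t\in\{0,1\}$. The agent observes $o_t=l_t$ if $c_t=0$ and $o_t=1-l_t$ otherwise. The agent knows an integer $0\le C<T$ with $\sum_tc_t\le C$.

**Assumption 3.1.** The reward is $r^*(x,a)=\langle\theta^*,\phi(x,a)\rangle$, where $\theta^*\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$. The feature map is known, and each set $\{\phi(x,a):a\in\mathcal A\}$ is a compact subset of the unit ball.

For infinite action sets, all selections below are taken to be measurable. Reward gaps lie in $[-2B,2B]$, so the worst-case value of the constant of Di et al. (2025) is $\kappa=\inf_{|z|\le2B}\dot\sigma(z)$. We use a weaker condition than $\kappa>0$.

**Assumption 3.2.** The link is absolutely continuous on $[-2B,2B]$. There is $\kappa_0>0$ such that, with $\rho=1/(32\kappa_0)$, for almost every $z\in[0,2B]$,
$$\dot\sigma(z)\ge\kappa_0\ \text{ if }z\le4\rho,\qquad\dot\sigma(z)\ge\kappa_0\,q(z)\ \text{ if }z>4\rho.$$

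In both cases $\dot\sigma\ge\kappa_0q$, and hence
$$q(z')\le q(z)e^{-\kappa_0(z'-z)}\qquad(0\le z\le z'\le2B).\tag{1}$$

**Remark 3.3.** If $\kappa>0$, Assumption 3.2 holds with $\kappa_0=\kappa$.

Call $\sigma$ *log-concave* if it is the distribution function of a symmetric log-concave density $f$. Then the assumption holds with $\kappa_0=f(0)/2$ for every $B$. Indeed, $f(z+y)f(0)\le f(z)f(y)$ for $y,z\ge0$, and integrating over $y$ gives $f(z)\ge2f(0)q(z)$. Moreover $f\le f(0)$, so $q(z)\ge1/4$ for $z\le1/(4f(0))=4\rho$. For log-concave links we always use this $\kappa_0$. For the sigmoid it is $1/8$.

Let $a_t^*$ be an optimal action for $x_t$. The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^Tr_t,\qquad r_t=2r^*(x_t,a_t^*)-r^*(x_t,a_t)-r^*(x_t,b_t)\le4B.$$
For fixed $\sigma,d,B,C,T$, the minimax regret $\mathfrak R$ is the infimum over algorithms of the supremum of $\mathbb E[\mathrm{Regret}(T)]$ over feature maps, parameters, contexts and adversaries.

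## 4 Algorithm

**The estimator.** We maintain $\theta_t\in\Theta$ and a matrix $\Sigma_t$, starting from $\theta_1=0$ and $\Sigma_1=I/(16B^2)$. For a pair of actions, put $\phi_t(a,b)=\phi(x_t,a)-\phi(x_t,b)$ and
$$m_t(a,b)=\langle\phi_t(a,b),\theta_t\rangle,\qquad s_t(a,b)=\langle\phi_t(a,b),\theta^*\rangle,\qquad w_t(a,b)=\|\phi_t(a,b)\|_{\Sigma_t^{-1}}.$$
These are the estimated gap, the true gap and the width. We drop the arguments for the played pair, which will always satisfy $m_t\ge0$. The matrices increase, so $w_t\le8B$.

Given $\delta\in(0,1)$, set
$$\Gamma=2d\log(e+64T\kappa_0^2B^2),\qquad\Lambda=8\log(e/\delta),\qquad\beta=640(\Gamma+\Lambda),\qquad L=8\beta,$$
$$\alpha=\frac1{24(C+\Lambda)},\qquad\alpha_0=\min\Big\{\alpha,\frac1{32\beta}\Big\},\qquad\bar m=64\rho\log(2T).$$
Thus $1/\alpha=\tilde O(C+1)$ and $1/\alpha_0=\tilde O(C+d)$.

Let $\gamma_t=\kappa_0\min\{w_t,\rho\}\le1/32$. An update has one of four types.

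| Type | Requires | $p_t$ | $\omega_t$ | $\alpha_t$ |
|---|---|---|---|---|
| near | $m_t\le3\rho$ | $\sigma(m_t)$ | $1$ | $\min\{\alpha,\gamma_t/\beta\}$ |
| mid | $m_t>3\rho$ | $\sigma(m_t)$ | $\lvert o_t-p_t\rvert$ | $\min\{\alpha,\gamma_t/\beta\}$ |
| cut | $m_t>3\rho$ and $w_t>Lm_t$ | $1/2$ | $1$ | $\min\{\alpha,\gamma_t/\beta\}$ |
| far | $m_t>\bar m$ | $1$ | $0$ | $\min\{\alpha,m_t/(4w_t)\}$ |

The type and a drift $\lambda_t\ge0$ are chosen before the label is drawn. With $u_t=\alpha_t\gamma_t\omega_t/8$ and $\xi_t=\alpha_t(o_t-p_t)+\lambda_tw_t$, the update is
$$\Sigma_{t+1}=\Sigma_t+\frac{u_t}{w_t^2}\phi_t\phi_t^\top,\qquad\theta_{t+1}=\arg\min_{\theta\in\Theta}\Big\|\theta-\theta_t-\frac{\xi_t}{w_t}\Sigma_{t+1}^{-1}\phi_t\Big\|_{\Sigma_{t+1}}.\tag{2}$$
If $w_t=0$, nothing changes. The cap $\alpha_t\le\alpha$ plays the role of the uncertainty weight of He et al. (2022). Our first algorithm uses only near and mid updates, with $\lambda_t=0$.

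**Screening.** A duel with estimated gap $m$ enlarges $\Sigma_t$ at a rate that can be as small as $q(m)$. Duels with $m$ close to $2B$ are therefore the source of the factor $1/\kappa$. We handle all gaps beyond $(1+\epsilon)B$ with a separate certificate.

Suppose that a vector $\psi$ satisfies $\langle\psi,\theta^*\rangle>B$. Then every $v$ with $\|2\psi-v\|\le2$ satisfies
$$\langle v,\theta^*\rangle=2\langle\psi,\theta^*\rangle-\langle2\psi-v,\theta^*\rangle>0.$$
So the duel with feature difference $v$ need not be played. We take $\psi$ to be a moving average of the played duels with large estimated gap. A duel that fails the test shortens $\psi$, as in the minimum-norm iteration of Gilbert (1966). This limits the number of such duels.

Fix $\epsilon\in(0,1]$ with $q_\epsilon:=q((1+\epsilon)B)>0$, and put
$$\eta=\alpha_0\epsilon^2q_\epsilon/4096,\qquad n_0=\lceil\eta^{-1}\log(12/\epsilon)\rceil.$$
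Call a pair *deep* if $m_t(a,b)>\max\{3\rho,(1+\epsilon)B\}$.

> **Algorithm 1 (SCDB).** Set $\psi=0$ and $n=0$. For $t=1,\dots,T$:
> 1. Observe $x_t$ and choose $a_t\in\arg\max_a\langle\phi(x_t,a),\theta_t\rangle$.
> 2. Call $b$ *screened* if $n\ge n_0$, the pair $(a_t,b)$ is deep, and $\|2\psi-\phi_t(a_t,b)\|<2+\epsilon/2$.
> 3. Let $b_t$ maximize $w_t(a_t,b)$ among the unscreened $b$ with $m_t(a_t,b)\le w_t(a_t,b)$.
> 4. Play $(a_t,b_t)$. Apply a near update if $m_t\le3\rho$ and a mid update otherwise.
> 5. If the pair was deep, set $\psi\leftarrow(1-\eta)\psi+\eta\phi_t$ and $n\leftarrow n+1$.

The choice $b=a_t$ is always available in step 3. Apart from screening, the rule combines the greedy first arm of Bengs et al. (2022) with the most informative plausible opponent of Saha (2021).

**Computational Complexity.** The state has size $O(d^2)$. For finite $\mathcal A$, a round takes $O(|\mathcal A|d^2)$ operations and one projection onto a ball.

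## 5 Main Results

### 5.1 Upper Bound

The estimator keeps $\theta^*$ in its unit ellipsoid and also controls its own prediction errors.

**Lemma 5.1.** Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $t\le T+1$,
$$\|\theta_t-\theta^*\|_{\Sigma_t}^2+\sum_{i<t:\,w_i>0}\frac{\alpha_i}{w_i}\,|\sigma(s_i)-\sigma(m_i)|\,|s_i-m_i|\le1.$$

The proof is in Appendix B.

**Theorem 5.2.** Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)=\tilde O\bigg(\frac{d\sqrt T+dC}{\kappa_0}+\frac{B(d+\epsilon^{-3})(C+d)}{q((1+\epsilon)B)}\bigg).$$

The proof is in Appendix A.1.

**Remark 5.3.** For any link with $\kappa>0$, take $\kappa_0=\kappa$ and $\epsilon=1/2$. Then $q_\epsilon\ge\kappa B/2$, so for $T\ge d^2$ the regret is $\tilde O((d\sqrt T+dC)/\kappa)$. For $T<d^2$ the same bound follows from $4B\le1/\kappa$. This recovers the main theorem of Di et al. (2025). For the sigmoid and $B\ge1$, taking $\kappa_0=1/8$ and $\epsilon=1/B$ gives the entry in Table 1.

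### 5.2 Lower Bounds

**Theorem 5.4.** Let $T\ge3$.

(a) For every link and every $d\ge2$, $\ \mathfrak R=\Omega(B\min\{T,d(C+1)\})$.

(b) Let $\epsilon\in(0,1]$, $d_0=\lceil16\epsilon^{-2}\log(2T)\rceil$ and $k=\lfloor(d-1)/d_0\rfloor\ge1$. For every link, with the convention $1/0=\infty$,
$$\mathfrak R=\Omega\Big(\epsilon B\min\Big\{\sqrt{(C+1)T},\ \frac{k(C+1)}{q((1-\epsilon)B)}\Big\}\Big).$$

(c) Suppose that Assumption 3.2 holds, and let $d_1=\lceil1024\log(2T)\rceil$. Let $k\ge2$ be a power of two with
$$k\le\min\Big\{T,\ \frac d{d_1+2},\ \frac{\kappa_0B}{16\log T\,\log_2T}\Big\}.$$
Then $\mathfrak R=\Omega\big(B\min\{T,\sqrt{k(C+1)T}\}/\log k\big)$.

(d) If $\sigma$ is log-concave, $B\ge1/(8\kappa_0)$ and $T\ge d^2$, then $\mathfrak R=\Omega(d\sqrt T/\kappa_0)$.

The proof is in Appendix A.2. Parts (a) and (d) are versions of known bounds (Bogunovic et al., 2021; Li et al., 2024; Di et al., 2025), included to track the scale. Parts (b) and (c) are the ones that close the gap. Part (b) needs only two actions. All four use context sequences fixed in advance.

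## 6 Improved Results for a Large Parameter Radius

When $q(B)$ is very small, Theorem 5.2 is weak and Theorem 5.4 points to a $\sqrt{CT}$ rate. This section attains that rate.

### 6.1 Key Ideas of the Algorithm

The second algorithm checks distant opponents only occasionally. The difficulty is that it may have exponentially many opponents to choose from.

Call a pair with $m=m_t(a,b)\ge0$ and $w=w_t(a,b)$ *unresolved* if
$$(m\le3\rho\ \text{ and }\ w>\rho)\qquad\text{or}\qquad(m>3\rho\ \text{ and }\ w>Lm).$$
Playing such a pair shrinks the ellipsoid at a rate independent of $\kappa$. The second case is a noisy form of the shallow cuts of the ellipsoid method (Grötschel et al., 1988).

If no pair is unresolved, actions with similar estimated rewards have similar true rewards. The search for an underestimated action is then one-dimensional. We draw a random level of the estimated gap and probe a single action at that level. Larger levels are less likely, in the spirit of inverse gap weighting (Abe and Long, 1999).

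A probe may cost much more than its estimated gap, and a saturated label will not reveal this. The drift in (2) deals with the problem. It raises the estimated gap of each probed pair slightly, so any excess cost is paid for by a decrease in the estimation error.

Assume that $B\ge1/(8\kappa_0)=4\rho$. Put $K=\min\{4L,2B/\rho\}\ge8$, $\iota=\log(1+2T)$ and
$$R=2^{14}\bigg(\frac{KB}{\alpha_0}+\bar m\sqrt{\frac{BT}{\rho\alpha_0}}+B\sqrt{\frac{KT}\alpha}\bigg),\qquad\tau=\frac RT,\qquad\lambda=\frac1{32\iota R}.\tag{3}$$

> **Algorithm 2 (PCDB).** For $t=1,\dots,T$, with $\lambda_t=0$ unless stated otherwise:
> 1. Observe $x_t$. If some pair is unresolved, play it, apply a near update if $m_t\le3\rho$ and a cut update otherwise, and end the round.
> 2. Choose $a_t\in\arg\max_a\langle\phi(x_t,a),\theta_t\rangle$. Draw $U_t\ge0$ with density $\tau/(\tau+u)^2$. Let $\hat b$ maximize $m_t(a_t,b)$ subject to $m_t(a_t,b)\le U_t$.
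> 3. (*Probe.*) If $m_t(a_t,\hat b)>3\rho$, play $(a_t,\hat b)$ with $\lambda_t=\lambda$. Apply a far update if $m_t>\bar m$ and a mid update otherwise.
> 4. Otherwise let $b_t$ maximize $w_t(a_t,b)$ subject to $m_t(a_t,b)\le\min\{w_t(a_t,b),3\rho\}$. Play $(a_t,b_t)$ and apply a near update.

For finite $\mathcal A$, a round takes $O(|\mathcal A|^2d^2)$ operations and one projection.

### 6.2 Theoretical Results

Write $d_B=\min\{d,\kappa_0B\}$.

**Theorem 6.1.** Suppose that Assumptions 3.1 and 3.2 hold and $B\ge1/(8\kappa_0)$. With probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathrm{Regret}(T)=\tilde O\Big(\frac{d\sqrt T}{\kappa_0}+Bd(C+d)+B\sqrt{d_B(C+1)T}\Big).$$

The choice between the two algorithms can be made in advance. Define
$$\Psi(v)=\min\bigg\{BT,\ \frac{d\sqrt T}{\kappa_0}+BdC+B\min\Big\{\sqrt{d_B(C+1)T},\ \frac{d(C+1)}{q(v)}\Big\}\bigg\}.$$

**Theorem 6.2.** Let $\sigma$ be log-concave, $B\ge1/(8\kappa_0)$, $T\ge3$ and $30\log^3T\le d\le\sqrt T$. With $\epsilon=1/\log T$,
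$$\tilde\Omega\big(\Psi((1-\epsilon)B)\big)\le\mathfrak R\le\tilde O\big(\Psi((1+\epsilon)B)+Bd^2\big).$$
The term $Bd^2$ can be dropped if $C\ge d$, or $T\ge d^4$, or $\kappa_0B\le\log T$.

**Corollary 6.3.** Let $B\ge1$, $T\ge3$ and $30\log^3T\le d\le\sqrt T$. Suppose that $C\ge d$ or $T\ge d^4$. Then
$$\mathfrak R=\tilde\Theta\bigg(\min\Big\{BT,\ d\sqrt T+BdC+B\min\Big\{\sqrt{\min\{d,B\}(C+1)T},\ \frac{d(C+1)}{\kappa^{\chi}}\Big\}\Big\}\bigg),$$
where $\chi=1/2$ for the sigmoid link and $\chi=1/4$ for the probit link.

These results are proved in Appendix C.

**Remark 6.4.** Consider any guarantee for the sigmoid of the form $\tilde O(F_1\sqrt T+F_2C+F_3)$, where the $F_i$ depend only on $d$ and $B$, and $F_1,F_3$ are polynomial in $d$ and $1/\kappa$. Take $d=B^4$, $C=\lceil\kappa^{-j}\rceil$ for a large constant $j$, and $T=\lceil d^2C/\kappa\rceil$. As the integer $B$ grows, Corollary 6.3 gives $\mathfrak R\ge C\kappa^{-1/2+o(1)}$, while $F_1\sqrt T+F_3$ is negligible. Hence $F_2\ge\kappa^{-1/2+o(1)}$. An additive corruption term must be exponential in $B$, and Theorem 5.2 has the optimal exponent.

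## 7 Conclusion

We determined the cost of flipped labels in linear contextual dueling bandits with the sigmoid and probit links. For the sigmoid it has three regimes. As $C$ grows, it is first linear with slope $Bd/\sqrt\kappa$, then proportional to $\sqrt{CT}$, and finally linear with slope $Bd$, until it reaches the trivial bound.

**Limitations and Future Works.** The algorithms need the link and an upper bound on the number of flips. The matching lower bounds need $d\gtrsim\log^3T$ and changing contexts, so better rates may be possible in very small dimension or with a single context. A gap of $Bd^2$ remains when $C<d$, $T<d^4$ and $\kappa_0B>\log T$ all hold. We have not optimized the constants or run experiments.

## A Proof of Theorems in Section 5

### A.1 Proof of Theorem 5.2

We use the following deterministic lemma, proved in Appendix B.

**Lemma A.1.** Any sequence of $T$ updates satisfies $\sum_tu_t\le\Gamma$. Moreover:

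(i) At most $256\Gamma/\alpha_0$ near or cut updates have $w_t>\rho$.

(ii) The sum of $w_t$ over the near updates with $w_t\le\rho$ is at most
$$S:=\frac{8\Gamma/\alpha+\sqrt{8\Gamma\beta T}}{\kappa_0}=\tilde O\Big(\frac{d\sqrt T+dC}{\kappa_0}\Big).$$

*Proof of Theorem 5.2.* Work on the event of Lemma 5.1. By Cauchy–Schwarz,
$$|s_t(a,b)-m_t(a,b)|\le w_t(a,b)\qquad\text{for all }t,a,b.\tag{4}$$
Every mid round has $w_t\ge m_t>3\rho$, so $\gamma_t=1/32$ and $\alpha_t=\alpha_0$.

**The optimal action is never screened.** Put $B'=(1+\epsilon/2)B$. A deep pair can exist only if $2B>3\rho$, that is, $\kappa_0B>3/64$. In a deep round with $s_t<B'$, the inequality $\dot\sigma\ge\kappa_0q$ gives
$$\sigma(m_t)-\sigma(s_t)\ge\sigma((1+\epsilon)B)-\sigma(B')\ge\kappa_0q_\epsilon\epsilon B/2\ge\epsilon q_\epsilon/64.$$
Since $w_t\le8B$, Lemma 5.1 implies
$$\sum_{t\text{ deep}}(B'-s_t)_+\le\frac{512B}{\alpha_0\epsilon q_\epsilon}=\frac{\epsilon B}{8\eta}.$$
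After $n\ge n_0$ deep rounds $t_1<\dots<t_n$ we have $(1-\eta)^nB'\le\epsilon B/8$. Therefore
$$\langle\psi,\theta^*\rangle=\sum_{i=1}^n\eta(1-\eta)^{n-i}s_{t_i}\ge\big(1-(1-\eta)^n\big)B'-\frac{\epsilon B}8\ge(1+\epsilon/4)B.$$
A screened action $b$ thus satisfies
$$s_t(a_t,b)=2\langle\psi,\theta^*\rangle-\langle2\psi-\phi_t(a_t,b),\theta^*\rangle>0,$$
so it is not optimal.

**The regret of one round.** Let $\Delta_t=-s_t(a_t,a_t^*)\ge0$. By (4), $m_t(a_t,a_t^*)+\Delta_t\le w_t(a_t,a_t^*)$, and both terms on the left are nonnegative. Hence $a_t^*$ is available in step 3 and $\Delta_t\le w_t$. Also $s_t\le m_t+w_t\le2w_t$. It follows that
$$r_t=2\Delta_t+s_t\le4\min\{w_t,B\}.$$

**The number of deep rounds.** Consider a deep round with $n\ge n_0$. The played action is not screened, so
$$4+2\epsilon\le\|2\psi-\phi_t\|^2=\|\phi_t\|^2-4\langle\psi,\phi_t-\psi\rangle.$$
Thus $\langle\psi,\phi_t-\psi\rangle\le-\epsilon/2$. Since $\|\psi\|\le2$ throughout, step 5 changes $\|\psi\|^2$ by
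$$2\eta\langle\psi,\phi_t-\psi\rangle+\eta^2\|\phi_t-\psi\|^2\le-\eta\epsilon+16\eta^2\le-\eta\epsilon/2.$$
So there are at most $n_0+8/(\eta\epsilon)=O(1/(\alpha_0\epsilon^3q_\epsilon))$ deep rounds.

**The remaining rounds.** A mid round that is not deep has $\omega_t\ge q(m_t)\ge q_\epsilon$, so $u_t\ge\alpha_0q_\epsilon/256$. By Lemma A.1 there are at most $256\Gamma/(\alpha_0q_\epsilon)$ such rounds. By the same lemma, near rounds contribute at most $4S+1024B\Gamma/\alpha_0$ to the regret. Altogether,
$$\mathrm{Regret}(T)\le4S+O\Big(\frac{B(\Gamma+\epsilon^{-3})}{\alpha_0q_\epsilon}\Big).\qquad\square$$

### A.2 Proof of Theorem 5.4

The first three parts use the following lemma, proved in Appendix B. It extends the hiding argument of Bogunovic et al. (2021) to many contexts.

**Lemma A.2.** Let $n\le T$ contexts be presented cyclically, and let $0$ be a distinguished action. Let $\theta^{(0)},\dots,\theta^{(N)}\in\Theta$, and write $P_j(x,a,b)$ for the preference probability under $\theta^{(j)}$. Assign a context $x(j)$ to each $j\in[N]$, using every context equally often. Suppose that for some $g,\nu>0$:

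1. Under $\theta^{(0)}$, in every context, the reward of action $0$ exceeds every other reward by at least $g$.
2. Under $\theta^{(j)}$, in context $x(j)$, some reward exceeds that of action $0$ by at least $g$.
3. For every $(x,a,b)$, $\ \frac1N\sum_{j=1}^N|P_j(x,a,b)-P_0(x,a,b)|\le\nu$.

Then $\mathfrak R\ge\frac g{16}\min\{(C+1)/\nu,\ T/n\}$.

*Proof of (a).* Use one context, with orthonormal actions $e_0,\dots,e_{d-1}$. Let $\theta^{(0)}=Be_0/3$ and $\theta^{(j)}=\theta^{(0)}+2Be_j/3$. A duel is affected by at most two indices $j$. Apply Lemma A.2 with $g=B/3$ and $\nu=2/(d-1)$. $\square$

*Proof of (b).* Let $\bar q=q((1-\epsilon)B)$ and $N^*=\min\{\sqrt{T/(C+1)},\,k/\bar q\}\ge1$. Put
$$k'=\min\{k,\lfloor N^*\rfloor\},\qquad M=\lfloor N^*/k'\rfloor,\qquad n=N=k'M.$$
Then $N^*/2\le N\le N^*$. Also $M\bar q\le1$, because either $k'=k$ or $M=1$.

Take a unit vector $e_0$ and $k'$ mutually orthogonal blocks of dimension $d_0$, all orthogonal to $e_0$. By Lemma E.2, each block contains $M$ unit vectors whose pairwise inner products are at most $\epsilon/2$ in absolute value. List all these vectors as $v_1,\dots,v_N$. Use two actions, set $x(j)=j$, and define
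$$\phi(i,0)=-\phi(i,1)=\frac{e_0+v_i}{\sqrt2},\qquad\theta^{(0)}=\frac{(1-\epsilon/2)B}{\sqrt2}e_0,\qquad\theta^{(j)}=\theta^{(0)}-\frac B{\sqrt2}v_j.$$
The norm constraints hold. In context $i$, action $0$ leads by $(1-\epsilon/2)B$ under $\theta^{(0)}$, and by
$$B\big(1-\epsilon/2-\langle v_i,v_j\rangle\big)$$
under $\theta^{(j)}$. So conditions 1 and 2 hold with $g=\epsilon B/2$.

If $i$ and $j$ lie in different blocks, the two leads agree. If $i\ne j$ lie in the same block, both leads are at least $(1-\epsilon)B$, so the probabilities differ by at most $\bar q$. The average in condition 3 is thus at most $(1+M\bar q)/N$, and we may take $\nu=2/N$.

Since $T/N\ge(C+1)N^*$, Lemma A.2 gives $\mathfrak R\ge g(C+1)N^*/64$. $\square$

*Proof of (c).* We hide the good action among $k$ candidates while keeping every other comparison saturated.

Let $J=\log_2k$, and identify $[k]$, from left to right, with the leaves of a complete binary tree. Give each of the $2k-2$ non-root nodes its own basis vector. Let $f_a$ be the sum of the basis vectors on the path to $a$. Let $f'_b$ be the signed sum of the basis vectors of the siblings of the nodes on the path to $b$. A sibling has sign $+$ if it is a left child and sign $-$ otherwise. The supports of $f_a$ and $f'_b$ meet only where the two paths split, so
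$$\|f_a\|=\|f'_b\|=\sqrt J,\qquad\langle f_a,f'_b\rangle=\operatorname{sign}(b-a).$$

Let $n=\lceil\sqrt{T/(k(C+1))}\rceil\le T$. For each $a\in[k]$, take a separate block of dimension $d_1$. By Lemma E.2 it contains unit vectors $v_{a,1},\dots,v_{a,n}$ with pairwise inner products at most $1/16$ in absolute value. With $g=B/(8J)$, set $\phi(i,0)=0$ and
$$\phi(i,a)=\frac1{\sqrt3}\Big(-\frac{1+a/k}2,\ \frac{f_a}{\sqrt J},\ v_{a,i}\Big),$$
$$\theta^{(0)}=\sqrt3\,g\,(2,0,0),\qquad\theta^{(b,j)}=\sqrt3\,g\Big(2,\ \frac{\sqrt J}2f'_b,\ 4v_{b,j}\Big).$$
The dimension used is at most $k(d_1+2)\le d$. The features have norm at most one, and $\|\theta^{(b,j)}\|^2=3g^2(20+J^2/4)\le B^2$. There are $N=kn\le T^2$ alternatives, and we set $x(b,j)=j$.

Under $\theta^{(0)}$, action $a\in[k]$ has reward $-g(1+a/k)$, which gives condition 1. Under $\theta^{(b,j)}$, its reward in context $i$ is
$$g\Big(-1-\frac ak+\Big[\frac12\operatorname{sign}(b-a)+4\langle v_{a,i},v_{b,j}\rangle\Big]\Big).$$
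For $(a,i)=(b,j)$ this is at least $2g$, which gives condition 2.

Now exclude that one action and context. The bracket equals $1/2$ for $a<b$, lies in $[-1/4,1/4]$ for $a=b$, and equals $-1/2$ for $a>b$. So the rewards of $0,1,\dots,k$ decrease in this order with steps of at least $g/k$, as they do under $\theta^{(0)}$. For a fixed duel, all but two alternatives therefore change the preference probability by at most $q(g/k)$. By (1) and the bound on $k$,
$$q(g/k)\le e^{-\kappa_0B/(8Jk)}\le T^{-2}\le1/N.$$
Condition 3 holds with $\nu=3/N$.

Finally, $(C+1)N\ge\sqrt{k(C+1)T}$ and $T/n\ge\frac12\min\{T,\sqrt{k(C+1)T}\}$. Lemma A.2 completes the proof. $\square$

*Proof of (d).* We use Assouad's method, without corruption. Take the actions $\{\pm1/\sqrt d\}^d$, and let $\theta^*$ be uniform on $\{\pm\mu\}^d$, where $\mu=\rho\sqrt{d/T}$. Then $\|\theta^*\|\le\rho\le B$. Since $\dot\sigma\le2\kappa_0$, all preference probabilities lie in $[3/8,5/8]$.

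Changing one sign of $\theta^*$ changes each probability by at most $8\kappa_0\mu/\sqrt d=1/(4\sqrt T)$. The divergence between Bernoulli laws with means $p,p'$ is at most $(p-p')^2/(p'(1-p'))$. By the chain rule, the two laws of the history have divergence at most $1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

Each coordinate of each $a_t$ therefore has the wrong sign with probability at least $1/4$. A wrong sign costs $2\mu/\sqrt d$, so the expected regret is at least $T\mu\sqrt d/2=d\sqrt T/(64\kappa_0)$. $\square$

## B Proof of Lemmas 5.1, A.1 and A.2

### B.1 Proof of Lemma 5.1

We analyze all four update types, since Algorithm 2 needs them too. Put
$$V_t=\|\theta_t-\theta^*\|_{\Sigma_t}^2,\qquad z_t=\frac{s_t-m_t}{w_t},\qquad D_t=|\sigma(s_t)-\sigma(m_t)|.$$
If $V_t\le1$, then $|z_t|\le1$. For $y\in\{0,1\}$, let $\omega_t(y)$ be the value of $\omega_t$ when $o_t=y$. Define
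$$X_t(y)=\frac18\alpha_t\gamma_t\omega_t(y)z_t^2-2\alpha_t(y-p_t)z_t-\frac{2\alpha_t}L\mathbf 1\{\text{cut}\}+2\alpha_t^2(1-y)\mathbf 1\{\text{far}\},$$
$$G_t=\begin{cases}\alpha_tD_t|z_t|&\text{near or mid},\\ 0&\text{cut},\\ \frac12\alpha_tq(s_t)|z_t|\,\mathbf 1\{s_t\le m_t/2\}&\text{far}.\end{cases}$$
If $w_t=0$, set $z_t=X_t=G_t=0$.

**Lemma B.1.** Suppose that $V_t\le1$. Then
$$V_{t+1}-V_t\le X_t(l_t)+2\lambda_t(m_t-s_t)+3\alpha c_t+80u_t/\beta+128\lambda_t^2B^2.\tag{5}$$
Conditionally on everything that precedes the draw of $l_t$,
$$\mathbb E\,e^{\Lambda X_t(l_t)}\le e^{1/T-\Lambda G_t}.\tag{6}$$

*Proof.* The case $w_t=0$ is trivial. Otherwise, projection does not increase the distance to $\theta^*$, and $\Sigma_{t+1}\succeq\Sigma_t$. Expanding the square in (2) gives
$$V_{t+1}-V_t\le u_tz_t^2-2\xi_tz_t+\xi_t^2,\qquad\xi_t^2\le2\alpha_t^2(o_t-p_t)^2+128\lambda_t^2B^2.$$
For a far update, the term $2\alpha_t^2(o_t-p_t)^2$ is part of $X_t(o_t)$. For the other types it is at most $16u_t/\beta$, because $(o_t-p_t)^2\le\omega_t$ and $\alpha_t\le\gamma_t/\beta$. For a cut, $u_t=\alpha_t/256$, so $2\alpha_t/L=64u_t/\beta$. Finally, $|X_t(1)-X_t(0)|\le3\alpha$ for every type. This proves (5).

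For (6), we drop the index $t$ except on $\alpha_t$. We use $\Lambda\alpha_t\le1/24$ and the bound
$$\mathbb Ee^{\Lambda Z}\le\exp(\Lambda\mathbb EZ+\Lambda^2\mathbb EZ^2)\qquad\text{when }|\Lambda Z|\le1.\tag{7}$$

**Near and mid updates.** We first show that
$$\gamma|z|\,\mathbb E\omega(l)\le5D.\tag{8}$$
Let $h=\min\{|s-m|,\rho\}$, so that $\gamma|z|\le\kappa_0h\le1/32$. Consider the interval of length $h$ that starts at $m$ and points towards $s$. It lies in $[-2B,2B]$.

For a near update it also lies in $[-\rho,4\rho]$, so $D\ge\kappa_0h$ and (8) follows. For a mid update it lies in $[0,2B]$. In either direction, (1) gives $D\ge q(m)\kappa_0h/2$. Moreover,
$$\mathbb E\omega(l)\le q(m)+q(s)\le2q(m)+D,$$
and (8) follows again.

By monotonicity, $(\sigma(s)-p)z=D|z|$. Also $|X(y)|\le3\alpha_t|z|\omega(y)$ and $\omega\le1$. Using (8) and $\alpha_t\le\gamma/\beta$,
$$\mathbb EX(l)\le\Big(\frac58-2\Big)G,\qquad\Lambda\mathbb EX(l)^2\le\frac{45\Lambda}\beta G\le\frac18G.$$
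Now (7) gives (6).

**Cut updates.** Here $\gamma=1/32$. We have $(\sigma(s)-\frac12)s\ge(|s|-\rho)/32$, because $|\sigma(s)-\frac12|\ge1/32$ when $|s|\ge\rho$. Hence
$$\Big(\sigma(s)-\frac12\Big)(s-m)\ge\frac{|s-m|-m-\rho}{32}-\frac m2\ge\frac{|s-m|}{32}-m.$$
Dividing by $w>Lm$ gives $(\sigma(s)-p)z\ge|z|/32-1/L$. Put $Z=X(l)+2\alpha_t/L$, so that $|Z|\le3\alpha_t|z|$. Then
$$\mathbb EZ\le\frac{\alpha_t|z|}{256}-\frac{\alpha_t|z|}{16}+\frac{2\alpha_t}L,\qquad\Lambda\mathbb EZ^2\le\frac{9\Lambda}{32\beta}\alpha_t|z|\le\frac{\alpha_t|z|}{256}.$$
By (7), $\mathbb Ee^{\Lambda X(l)}\le1$.

**Far updates.** Here $X(1)=0$ and $X(0)=2\alpha_tz+2\alpha_t^2$, and $l=0$ has probability $q(s)$.

If $s>m/2$, then $q(s)\le e^{-\kappa_0\bar m/2}\le1/T$ by (1). Since $\Lambda X(0)\le1/8$, the expectation in (6) is at most $1+1/T$.

If $s\le m/2$, then $z\le-m/(2w)\le-2\alpha_t$, so $X(0)\le-\alpha_t|z|$. Using $e^{-x}\le1-x/2$ on $[0,1]$, the expectation is at most $1-\Lambda G$. $\square$

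Let $\mathcal F_t$ contain the full history before round $t$ together with $x_t$.

**Lemma B.2.** Suppose that $\lambda_t\le1/(32B\sqrt T)$ for all $t$. Let $W_t\ge0$ be $\mathcal F_{t+1}$-measurable, and put $Y_t=X_t(l_t)+2\lambda_t(m_t-s_t)+W_t$. Suppose that
$$\mathbb E[e^{\Lambda Y_t}\mid\mathcal F_t]\le e^{(1+\Lambda/4)/T}\qquad\text{whenever }V_t\le1.$$
Then, with probability at least $1-\delta$, we have $V_t+\sum_{i<t}W_i\le1$ for all $t\le T+1$.

*Proof.* Replace $Y_t$ by zero from the first round with $V_t>1$ onwards. Then $\exp\big(\Lambda\sum_{i\le t}Y_i-t(1+\Lambda/4)/T\big)$ is a nonnegative supermartingale that starts at one. By Lemma E.1, with probability at least $1-\delta$, for all $t\le T$,
$$\sum_{i\le t}Y_i\le\frac{\log(e/\delta)}\Lambda+\frac14=\frac38.$$
On this event we use induction, starting from $V_1\le1/16$. If $V_1,\dots,V_t\le1$, then (5) and Lemma A.1 give
$$V_{t+1}+\sum_{i\le t}W_i\le\frac1{16}+\frac38+3\alpha C+\frac{80\Gamma}\beta+\frac18\le\frac{13}{16}.\qquad\square$$

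*Proof of Lemma 5.1.* Apply Lemma B.2 with $\lambda_t=0$ and $W_t=G_t$. Its hypothesis follows from (6). $\square$

### B.2 Proof of Lemma A.1

We have $\det\Sigma_{t+1}=(1+u_t)\det\Sigma_t$ and $u_t\le\gamma_t^2\le\min\{1,\kappa_0^2w_t^2\}$. Hence $\Sigma_{T+1}\preceq\Sigma_1+4T\kappa_0^2I$, and
$$\sum_tu_t\le2\sum_t\log(1+u_t)\le2d\log(1+64T\kappa_0^2B^2)\le\Gamma.$$
Each round in (i) has $u_t=\alpha_0/256$, which proves (i).

For the rounds in (ii), $\gamma_t=\kappa_0w_t$ and $\sum\gamma_t\min\{\alpha,\gamma_t/\beta\}\le8\Gamma$. Those where the minimum is $\alpha$ satisfy $\sum\gamma_t\le8\Gamma/\alpha$. The others satisfy $\sum\gamma_t^2\le8\Gamma\beta$, so $\sum\gamma_t\le\sqrt{8\Gamma\beta T}$ by Cauchy–Schwarz. $\square$

### B.3 Proof of Lemma A.2

Suppose that some algorithm has expected regret below $\frac g{16}\min\{(C+1)/\nu,T/n\}$ on every instance. Let $\zeta_1,\dots,\zeta_T$ be independent and uniform on $[0,1]$. In run $j$, the parameter is $\theta^{(j)}$ and $l_t=\mathbf 1\{\zeta_t\le P_j(x_t,a_t,b_t)\}$.

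Run $0$ is uncorrupted. In run $j\ge1$, the adversary reports $\mathbf 1\{\zeta_t\le P_0(x_t,a_t,b_t)\}$ as long as its budget allows. It can do so by sampling $\zeta_t$ from its conditional law given $l_t$. Couple all runs through the $\zeta_t$ and the algorithm's random seed.

In run $0$, let $Q$ count the rounds whose pair is not $(0,0)$, and let $Q_x$ count those among them with context $x$. Condition 1 gives
$$\mathbb EQ\le\tfrac1{16}\min\{(C+1)/\nu,\ T\}.$$
Let $F_j$ count the rounds of run $0$ in which $\zeta_t$ falls between $P_0$ and $P_j$. If $F_j\le C$, then by induction runs $0$ and $j$ have the same actions and observations.

Draw $j$ uniformly and independently from $[N]$. The pair $(0,0)$ has preference probability $1/2$ in every run, so condition 3 gives $\mathbb EF_j\le\nu\mathbb EQ\le(C+1)/16$. Also $\mathbb EQ_{x(j)}=\mathbb EQ/n\le T/(16n)$. By Markov's inequality, with probability at least $1/2$ we have both $F_j\le C$ and $Q_{x(j)}\le T/(4n)$.

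On this event, run $j$ plays $(0,0)$ in context $x(j)$ at least $\lfloor T/n\rfloor-T/(4n)\ge T/(4n)$ times. Each such round costs at least $2g$. So some instance has expected regret at least $gT/(4n)$, a contradiction. $\square$

## C Proof of Theorems in Section 6

### C.1 Proof of Theorem 6.1

Call a round *regular* if no pair is unresolved. In a regular round, put
$$\Delta_t=-s_t(a_t,a_t^*),\qquad m_t^*=m_t(a_t,a_t^*).$$
Let $\mathcal H$ be the set of regular rounds with $m_t^*>3\rho$ and $\Delta_t\ge\tau$. Membership in $\mathcal H$ is determined before $U_t$ is drawn. The following lemma is proved in Appendix D.

**Lemma C.1.** With probability at least $1-\delta$, Algorithm 2 satisfies $V_t\le1$ for all $t$, and
$$\sum_{t\text{ probe}}\big(m_t+2(s_t)_+\big)+\sum_{t\in\mathcal H}\Delta_t\le\frac1\lambda.$$

*Proof of Theorem 6.1.* Work on this event, so that (4) holds. By Lemma A.1(i), the rounds that are not regular cost at most $1024B\Gamma/\alpha_0$ in total. In a regular round, $r_t=2\Delta_t+s_t$.

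A round that uses step 4 has $w_t\le\rho$, because its pair is not unresolved. It also has $s_t\le2w_t$. By Lemmas A.1(ii) and C.1, the sum of $s_t$ over regular rounds is at most $2S+1/\lambda$.

To bound the sum of $\Delta_t$, we split the regular rounds into three groups.

- If $m_t^*>3\rho$, then $t\in\mathcal H$ or $\Delta_t<\tau$. These rounds contribute at most $1/\lambda+R$.
- If $m_t^*\le3\rho$ and step 4 is used, then (4) gives $m_t^*+\Delta_t\le w_t(a_t,a_t^*)$. So $a_t^*$ is available in that step and $\Delta_t\le w_t$. These rounds contribute at most $S$.
- If $m_t^*\le3\rho$ and the round is a probe, then $\Delta_t\le w_t(a_t,a_t^*)\le\rho\le m_t$. These rounds contribute at most $1/\lambda$.

Therefore $\mathrm{Regret}(T)=O(S+B\Gamma/\alpha_0+\iota R)$. Since $K=\tilde O(d_B)$, (3) gives
$$R=\tilde O\Big(Bd(C+d)+\sqrt{\rho B(C+d)T}+B\sqrt{d_B(C+1)T}\Big).$$
As $\rho\le B$, the middle term is at most $B\sqrt{CT}+(\rho d+B)\sqrt T$. The theorem follows from $d_B\ge1/8$ and $dC/\kappa_0\le8BdC$. $\square$

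### C.2 Proof of Theorem 6.2

**Lower bound.** Parts (d) and (a) of Theorem 5.4 give the terms $d\sqrt T/\kappa_0$ and $B\min\{T,dC\}$. It remains to obtain
$$B\min\Big\{T,\ \sqrt{d_B(C+1)T},\ \frac{d(C+1)}{q((1-\epsilon)B)}\Big\}.$$
If part (c) admits some $k\ge2$, then the largest admissible $k$ is $\tilde\Omega(d_B)$, and (c) suffices. Otherwise $d_B=O(\log^2T)$, and (b) suffices. Indeed, the condition $d\ge30\log^3T$ gives $d\ge d_0+1$, so (b) applies with $k=\tilde\Omega(d)$.

**Upper bound.** Take $\delta=1/T$, so that the failure event adds at most $4B$ to the expected regret. The bound $4BT$ is trivial. If the inner minimum in $\Psi((1+\epsilon)B)$ is attained by its first term, use Theorem 6.1.

Otherwise $1/q_\epsilon<\sqrt T$, and (1) gives $\kappa_0B\le\log T$. If $C\ge d$, use Theorem 5.2, noting that $\epsilon^{-3}\le d$. If $C<d$, Theorem 6.1 gives $\tilde O(d\sqrt T/\kappa_0)$, because $B=\tilde O(1/\kappa_0)$ and $d^2\le d\sqrt T$.

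**The term $Bd^2$.** It is always at most $BT$. If $C\ge d$, it is at most $BdC$. If $\kappa_0B\le\log T$, it is $\tilde O(d\sqrt T/\kappa_0)$. If $\kappa_0B>\log T$, the inner minimum is attained by its first term, which is at least $\sqrt{T/8}$. This dominates $d^2$ up to a constant when $T\ge d^4$. $\square$

### C.3 Proof of Corollary 6.3

For both links, $\kappa_0$ is an absolute constant and $1/(8\kappa_0)\le1$. We compare $1/q((1\pm\epsilon)B)$ with $\kappa^{-\chi}$. When all three quantities are $\Omega(T)$, they do not affect the order of the inner minimum.

For the sigmoid, $1/q(v)=1+e^v$ and $\kappa^{-1/2}\asymp e^B$. If $B\le\log T$, the three quantities agree up to constants. Otherwise all three are $\Omega(T)$.

For the probit, $1/q(v)\asymp(1+v)e^{v^2/2}$ for $v\ge0$, and $\kappa^{-1/4}\asymp e^{B^2/2}$. If $B^2\le4\log T$, the three quantities agree up to a factor $O(\sqrt{\log T})$. Otherwise all three are $\Omega(T)$, since the conditions on $d$ force $\epsilon\le1/4$. $\square$

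## D Proof of the Lemma in Appendix C

We first bound the gain $G_t$ of a probe with a small true gap. Suppose that $V_t\le1$, that round $t$ is a probe, and that $s_t\le2\rho$. We claim that
$$\alpha_t\ge\alpha_0,\qquad G_t\ge\frac{\alpha_t(m_t-s_t)}{512B}.\tag{9}$$
For a mid update, $w_t\ge m_t-s_t>\rho$, so $\alpha_t=\alpha_0$. Moreover $D_t\ge\sigma(3\rho)-\sigma(2\rho)\ge1/32$. For a far update, regularity gives $w_t\le Lm_t$, so $\alpha_t\ge\min\{\alpha,1/(4L)\}=\alpha_0$. Moreover $s_t\le m_t/2$ and $q(s_t)\ge\sigma(3\rho)-\sigma(2\rho)\ge1/32$. In both cases (9) follows from $w_t\le8B$.

The next lemma shows that the expected gain pays for a badly underestimated optimal action.

**Lemma D.1.** If $V_t\le1$ and $t\in\mathcal H$, then $\mathbb E[G_t\mid\mathcal F_t]\ge\Delta_t/R$.

*Proof.* Write $\Delta=\Delta_t$ and $m^*=m_t^*$, and let $h=\max\{\rho,\Delta/(4L)\}$. Regularity gives $\Delta\le w_t(a_t,a_t^*)\le Lm^*$. Together with $\Delta\le2B$, this yields
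$$\Delta/K\le h\le m^*.$$

Suppose that $U_t\in[m^*,m^*+h]$. Then $a_t^*$ is feasible in step 2, so the round is a probe with $m_t\in[m^*,m^*+h]$. The pair $(a_t^*,\hat b)$ has estimated gap $m'\in[0,h]$ and is not unresolved. Let $s'$ be its true gap.

- If $m'\le3\rho$, then $s'\le h+\rho\le2\rho+\Delta/2$.
- If $m'>3\rho$, then $h=\Delta/(4L)$ and $s'\le(L+1)h\le\Delta/2$.

Hence $s_t=s'-\Delta\le2\rho-\Delta/2$. Since $m^*>3\rho$, we get $m_t-s_t\ge(m^*+\Delta)/3$.

This range of $U_t$ has probability at least $h\tau/(\tau+2m^*)^2$. Let $\alpha'\ge\alpha_0$ be the infimum of $\alpha_t$ over the range. By (9),
$$\mathbb E[G_t\mid\mathcal F_t]\ge\frac{h\tau\alpha'(m^*+\Delta)}{2^{14}B\max\{\tau,m^*\}^2}.$$
We bound the right side in three cases.

1. If $m^*\le\tau$, use $\Delta\ge\tau$ and $h\ge\Delta/K$. The right side is at least $\alpha_0\Delta/(2^{14}KB)$.
2. If $\tau<m^*\le\bar m$, use $h\ge\rho$. The right side is at least $\rho\tau\alpha_0\Delta/(2^{14}B\bar m^2)$.
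3. If $m^*>\max\{\tau,\bar m\}$, the update is far, so $\alpha'\ge\min\{\alpha,m^*/(32B)\}\ge\alpha m^*/(2B)$. The right side is at least $\tau\alpha\Delta/(2^{15}KB^2)$.

Since $\tau=R/T$, the three terms of (3) make these three quantities, respectively, at least $\Delta/R$. $\square$

*Proof of Lemma C.1.* By (3), $\lambda\le1/(32B\sqrt T)$ and $\lambda\le\alpha_0/(2048B)$. We apply Lemma B.2 with
$$W_t=\lambda_t\big(m_t+2(s_t)_+\big)+\lambda\Delta_t\mathbf 1\{t\in\mathcal H\},$$
so that
$$Y_t=X_t(l_t)+3\lambda_tm_t+2\lambda_t(s_t)_-+\lambda\Delta_t\mathbf 1\{t\in\mathcal H\}.$$

Suppose that $V_t\le1$. If the round is not regular, then $Y_t=X_t(l_t)$, and (6) gives the hypothesis of Lemma B.2.

In a regular round, (9) gives $2\lambda_t(s_t)_-\le G_t/2$. Put $A=3\Lambda\lambda_tm_t$ and $A'=\Lambda G_t/2$. Both lie in $[0,1]$, so
$$e^{A-A'}\le e^A-1+e^{-A'}\le1+2A-A'/2.$$
A probe has $m_t\le\min\{U_t,2B\}$. Since $R\ge B$,
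$$\mathbb E\min\{U_t,2B\}=\int_0^{2B}\frac\tau{\tau+u}\,du\le\tau\iota.$$
Apply (6) given $U_t$, and then average over $U_t$. This gives
$$\log\mathbb E[e^{\Lambda Y_t}\mid\mathcal F_t]\le\frac1T+6\Lambda\lambda\tau\iota-\frac\Lambda4\mathbb E[G_t\mid\mathcal F_t]+\Lambda\lambda\Delta_t\mathbf 1\{t\in\mathcal H\}.$$
By Lemma D.1 and $\lambda\le1/(4R)$, the last two terms have nonpositive sum. Also $6\lambda\tau\iota=3/(16T)\le1/(4T)$. So Lemma B.2 applies, and its conclusion is the claim. $\square$

## E Auxiliary Lemmas

**Lemma E.1 (Ville's inequality).** If $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P(\sup_tM_t\ge1/\delta)\le\delta$.

**Lemma E.2.** Let $\zeta\in(0,1)$, $M\le T$ and $n\ge4\zeta^{-2}\log(2T)$. There are $M$ unit vectors in $\mathbb R^n$ whose pairwise inner products are at most $\zeta$ in absolute value.

*Proof.* Draw the vectors independently and uniformly from $\{\pm1/\sqrt n\}^n$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-n\zeta^2/2}\le1/(2T^2)$. There are fewer than $T^2$ pairs, so some draw has no failure. $\square$
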